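# Identifiability of nonlinear mixtures of dependent sources that have band-limited variance signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyvärinen and Hurri showed that a linear mixture can be separated without modelling the dependencies between the sources, when each source is a white signal multiplied by a temporally correlated variance signal. We show that such "double-blind" separation is possible for any continuously invertible mixing function, without auxiliary variables. Both the variance signals and the white signals may be dependent across sources, with unknown distributions. The main assumption is that the variance signals, on a suitable scale such as the logarithmic one, each occupy less than half of the frequency band. We also need moment conditions, a positive, regular and nondegenerate density for the white signals, and variance signals whose joint values fill an open set. The sources are then determined up to order and scaling. The proof rests on a general uniqueness theorem for hidden band-limited modulations, in which the constant one half is sharp. For low-pass log-variances occupying less than a quarter of the band, we also give a contrast function that determines the sources up to order and signed powers.

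*Key words:* blind source separation, nonlinear independent component analysis, dependent component analysis, identifiability, sampling theory

## 1 Introduction

In blind source separation, an observed signal $x(t)$ is explained as a transformation of hidden source signals $s(t)=(s_1(t),\ldots,s_n(t))$:

$$x(t)=f(s(t)),\qquad t\in\mathbb Z. \tag{1}$$

Neither $f$ nor the sources are known. The first question is whether the distribution of the observed signal determines them. The classical theory answers it when $f$ is linear and the sources are independent.

Independence can be relaxed if linearity is kept. Hyvärinen and Hurri [9] allowed the variances of the sources to be dependent in an unspecified way. They separated the sources whenever a matrix of lagged covariances of their energies has full rank, and called the method *double-blind*. Estimating functions for this model were studied in [13], and identification from instantaneous moments in [18,21]. Recently, Xu et al. [23] allowed arbitrary dependencies, provided that the sources are rescaled differently in several observed domains.

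If linearity is given up, even independence is insufficient [11]. Most positive results require an *observed* variable, such as a segment label, that modulates the sources [10,12,14]. Dependent sources can then be treated as well [15,24]. When the modulating variable is hidden, it is usually assumed to switch between finitely many regimes [2,6]. Continuous hidden states can be handled through a Markov structure and injectivity of certain operators [8]. Other results assume mutually independent source processes [7], a piecewise affine mixing [16], or a sparse graph of dependencies [17].

Here we show that *nonlinear mixtures are identifiable in the double-blind setting*. The idea is to take literally the premise of [9] that variances change smoothly, and to express it as a limit on their bandwidth. Under the conditions of Section 2, no labels, Markov structure, parametric distributions or independence between sources are needed. To our knowledge, this is the first identifiability result for general nonlinear mixtures with such a hidden nonparametric variance process.

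Section 2 defines the model. Section 3 states the identifiability theorems, and Section 4 gives a contrast function. Section 5 examines the assumptions through counterexamples, and Section 6 discusses related ideas and limitations. The proofs are in the appendices.

## 2 Model with band-limited variance signals

### 2.1 Motivation

As in [9], each source is the product of a variance signal and a white signal, which we call its carrier:

$$s_i(t)=v_i(t)\,y_i(t). \tag{2}$$

The two factors are meant to differ in time scale. The envelope of speech, for example, has most of its power far below the sampling frequency. In the linear case, some temporal correlation in $v(t)$ is enough. In the nonlinear case it is not, because $v(t)$ may still have a white part that can be confused with the carriers (Section 5). A gap in the spectrum excludes such a part.

For a real stationary signal $\theta(t)$ of finite power, write $E\{\theta(t)\theta(0)\}=\int e^{\mathrm i\omega t}\,d\nu(\omega)$. The *spectrum* of $\theta$ is the closed support of $\nu$ in $\mathbb R/2\pi\mathbb Z$. Its *occupancy* is the Lebesgue measure of the spectrum divided by $2\pi$. A signal with spectrum $[-\Omega,\Omega]$ thus has occupancy $\Omega/\pi$.

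### 2.2 Definition of model

Products, exponentials, logarithms and absolute values of vectors are taken componentwise. Stationarity is meant in the strict sense. A random vector $z$ *has an exponential moment* if $Ee^{\delta\|z\|}<\infty$ for some $\delta>0$.

The observations follow (1) and (2), where $f$ is an unknown homeomorphism of $\mathbb R^n$ onto the observation space $\mathcal X\subseteq\mathbb R^d$. The process $v(t)\in(0,\infty)^n$ is stationary. The vectors $y(t)$ are i.i.d. over time and independent of the process $v$. The components of $y(t)$ *need not be independent, or even uncorrelated*. We make three assumptions.

**A1 (carriers).** The vector $y(t)$ has a positive continuous density $p$ on $\mathbb R^n$, continuously differentiable off the coordinate hyperplanes. The functions $\psi_i(y)=y_i\,\partial_i\log p(y)$ satisfy $E\psi_i(y(t))^2<\infty$, and no nontrivial linear combination of them is constant on a nonempty open set.

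**A2 (variability).** The support of the distribution of $v(t)$ contains an open ball.

**A3 (bandwidth).** There is a measurable $\phi:\mathbb R^n\to\mathbb R^q$ such that $\phi(s(t))$ has finite moments of all orders, and the signal

$$\theta(t)=E\{\phi(s(t))\mid v(t)\} \tag{3}$$

has the following properties: $v(t)$ is a measurable function of $\theta(t)$, the vector $\theta(t)$ has an exponential moment, and each coordinate of $\theta$ has occupancy less than $1/2$.

The last condition in A1 is automatic if $p$ is analytic on each open orthant. Otherwise, on one orthant, the density of $\log|y|$ would be exponential along every line in some direction, and so not integrable. Thus A1 holds for nondegenerate Gaussian and Student vectors, and for independent Laplacian carriers.

Assumption A2 plays the role of the rank condition of [9]: the variance signals must have different time courses. Their dependencies can be arbitrarily strong.

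The function $\phi$ in A3 is unknown, and only selects the scale on which the variances are band-limited. Two choices are basic:

- With $\phi(s)=\log|s|$, A3 holds if each $\log v_i(t)$ has occupancy below $1/2$ and $E|s_i(t)|^{\pm\delta}<\infty$ for some $\delta>0$.
- With $\phi(s)=s^2$, it holds if each $v_i(t)^2$ has occupancy below $1/2$ and an exponential moment, and $y(t)$ has all moments.

The bands are unknown too, and may differ between sources.

## 3 Identifiability of the model

The main result is the following theorem, proven in Appendix B.

**Theorem 1** *Let $(f,v,y)$ and $(\tilde f,\tilde v,\tilde y)$ be two models with the same observation space, both satisfying A1–A3. Assume that they give the same distribution to the process $x$. Then, after reordering the sources of the second model, there are constants $a_i\neq0$ and $b_i>0$ such that*

$$\tilde f(a_1s_1,\ldots,a_ns_n)=f(s_1,\ldots,s_n)\qquad\text{for all } s\in\mathbb R^n. \tag{4}$$

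*Moreover, the process $\tilde v$ has the distribution of $(b_iv_i)_i$, and $\tilde y$ has the distribution of $(a_iy_i/b_i)_i$.*

Only the indeterminacies of linear source separation remain. The arbitrary componentwise distortions usual in nonlinear ICA are absent, although $f$ need not even be differentiable. If $v$ is ergodic, the distribution of $x$ is determined by almost every single realization.

The theorem does not work by recovering $v(t)$ and using it as a label, since that is in general impossible. For example, let $\log v$ be Gaussian with a constant nonsingular spectral density on $[-\Omega,\Omega]$. Adding a square-summable sequence from that band to $\log v$ changes its law to an equivalent one, by the Cameron–Martin theorem. The same holds for the conditional law of $x$, by Kakutani's theorem. Hence even the whole infinite record does not determine $v(0)$.

What can be recovered is the *family of conditional distributions* that observed labels would have provided. This fact has nothing to do with the product form (2), so we state it in general. A *modulation* of a signal $x(t)\in\mathbb R^d$ consists of a stationary process $\theta(t)\in\mathbb R^q$, a measurable family of distributions $P_\theta$, and a measurable function $\phi:\mathbb R^d\to\mathbb R^q$, such that:

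1. given the process $\theta$, the $x(t)$ are independent with distributions $P_{\theta(t)}$;
2. $\int\phi\,dP_{\theta(t)}=\theta(t)$ almost surely;
3. $\phi(x(t))$ has all moments, and $\theta(t)$ has an exponential moment.

The occupancy of the modulation is the largest occupancy of a coordinate of $\theta$. The next theorem is proven in Appendix A.

**Theorem 2** *Let $(\theta,P,\phi)$ and $(\tilde\theta,\tilde P,\tilde\phi)$ be two modulations, possibly of different dimensions, that give the same distribution to the process $x$. Assume that their occupancies satisfy*

$$\rho+\tilde\rho<1. \tag{5}$$

*Put $m(\theta)=\int\tilde\phi\,dP_\theta$. Then the process $m(\theta(t))$ has the same distribution as the process $\tilde\theta(t)$, and*

$$\tilde P_{m(\theta(t))}=P_{\theta(t)}\quad\text{almost surely.} \tag{6}$$

In particular, a signal has at most one modulation of occupancy below $1/2$, up to relabelling of the hidden values. We do not assume that mixtures of the $P_\theta$ are identifiable. Section 5 shows that the theorem fails at $\rho=\tilde\rho=1/2$.

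Equality of the conditional distributions, as in (6), is the starting point of the proofs that use an observed auxiliary variable, such as [14,15]. Theorem 2 supplies it, for almost all values, when the variable is hidden but band-limited.

## 4 A contrast function for the model

When the log-variances are low-pass signals, the separating maps have a direct characterization. Suppose that their spectra lie in $[-\Omega,\Omega]$ with $\Omega<\pi/4$. Fix a real summable filter $k$ such that

$$\sum_jk_je^{\mathrm ij\omega}=0\ \text{ for }|\omega|\le2\Omega,\qquad k_0^2>\sum_{j\neq0}k_j^2. \tag{7}$$

Such filters exist. Take as transfer function a smooth even approximation of the indicator of the remaining frequencies. Then $k_0$ and $\sum_jk_j^2$ are both close to $1-2\Omega/\pi$, which exceeds $1/2$.

Call a homeomorphism $g:\mathcal X\to\mathbb R^n$ *admissible* if $g(x(t))$ has a density and $E|g_i(x(t))|^{\pm\delta}<\infty$ for all $i$ and some $\delta>0$. From the samples at even times, compute

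$$r=\sum_jk_j\log|g(x(2j))|,\qquad \sigma=\operatorname{sign}g(x(0)). \tag{8}$$

The contrast is their mutual information with the samples at odd times:

$$J(g)=I\big((r,\sigma)\,;\,(x(t))_{t\text{ odd}}\big). \tag{9}$$

**Theorem 3** *Assume A1 and A2, that $f^{-1}$ is admissible, and that each $\log v_i$ has spectrum in $[-\Omega,\Omega]$ with $\Omega<\pi/4$. An admissible $g$ attains the minimum $J(g)=0$ if and only if, after reordering its components,*

$$g_i(f(s))=\begin{cases}c_i^+|s_i|^{\beta_i},&s_i\ge0,\\ c_i^-|s_i|^{\beta_i},&s_i<0,\end{cases}\qquad \beta_i>0,\quad c_i^+c_i^-<0. \tag{10}$$

The proof is in Appendix C. Thus the sources are separated by making their signs and their high-pass filtered log-amplitudes unpredictable. The contrast contains no term for dependence between the outputs.

## 5 Counterexamples

**Temporal correlation is not enough.** The rank condition of [9] cannot replace A3. Let $n=2$ and let $y(t)$ be standard Gaussian. Let $w(t)$ be a stationary Markov chain on $\{1,2,3\}$ that keeps its state with probability $\gamma\in(0,1)$ and is otherwise redrawn uniformly. Given the chain, draw the $\zeta(t)$ independently from the square $[0,\epsilon]\times[1,1+\epsilon]$, with density proportional to $\prod_i(w(t)+\zeta_i)^{-1/2}$. Set $v_i(t)=(w(t)+\zeta_i(t))^{-1/2}$.

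Assumptions A1 and A2 hold. For $\Delta t\ge1$, the matrix $\operatorname{cov}(s_i^2(t),s_j^2(t-\Delta t))$ is $\gamma^{\Delta t}$ times the covariance matrix of $E\{v(t)^2\mid w(t)\}$. It has full rank for small $\epsilon$, because the three points $(1/w,1/(w+1))$ are not collinear.

However, the density of $s(t)$ given $w(t)=w$ is proportional to $e^{-w\|s\|^2/2}G(s)$, where $G$ is smooth, positive and does not depend on $w$. Parametrize each circle around the origin by its normalized $G$-weighted arc length. Let $h$ shift this parameter by a small amount that depends smoothly on the radius and vanishes outside an annulus. Then $h$ is a diffeomorphism that mixes the sources and preserves all three conditional distributions. The processes $h(s(t))$ and $s(t)$ have the same distribution.

**The constant one half is sharp.** Let $\theta_1$ and $\theta_2$ be the parts of unit Gaussian white noise in $|\omega|\le\pi/2$ and $|\omega|\ge\pi/2$. Let $z_1,z_2,\zeta$ be further independent unit Gaussian white noises. Take $f=\tilde f$ to be the identity, and put

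$$\begin{aligned}\log v&=\big(\theta_1+\theta_2,\ 2(\theta_1-\theta_2)\big),& y&=(z_1e^{\sqrt3\zeta},\,z_2),\\ \log\tilde v&=\big(2(\theta_1+\theta_2),\ \theta_1-\theta_2\big),&\tilde y&=(z_1,\,z_2e^{\sqrt3\zeta}).\end{aligned}$$

In both models $s_i=z_ie^{u_i}$, where $u$ is a centred Gaussian process independent of $z$. In both, its two spectra equal $4$ relative to unit white noise, and its cross-spectrum equals $2$ on the lower band and $-2$ on the upper band. The observed distributions therefore coincide.

Choosing $\phi$ affine in $\log|s|$ gives $\theta=(\theta_1,\theta_2)$ in each model. All assumptions hold, except that the occupancies equal $1/2$. Yet the first carrier is Gaussian in only one of the models. Both Theorem 2 and the last assertion of Theorem 1 thus fail at the threshold.

**The other assumptions.** If A2 is dropped, all the $v_i$ may be equal, and then any invertible linear transformation can be absorbed into the carriers. If the last condition of A1 is dropped, $p$ may be constant near the origin. When the $v_i$ are bounded away from zero, a volume-preserving twist near the origin is then undetectable.

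## 6 Discussion

Several ingredients have precedents. Sampling on a few residue classes comes from blind multiband sampling [4], where a factor of two over the nonblind rate also appears [19]. There the samples are noiseless values of the band-limited signal, whereas here they pass through an unknown random channel. Out-of-band energy has been used to invert componentwise distortions of band-limited sources [3]. Our sources are not band-limited, and the mixing is unrestricted. Filtering logarithms is the homomorphic method of [20]. Appendix B combines recovery from a local metric, as in [22], with an equivariance argument in the spirit of [1]. Theorem 2 is also related to Furstenberg's filtering problem [5], but applies when the hidden path cannot be recovered.

Our results do not contain the linear theorem of [9], which needs neither densities nor a spectral gap. An exact gap is an idealization, and it excludes autoregressive log-variances. We give no error bounds for finite samples or spectral leakage, and no algorithm guaranteed to minimize (9). It also remains open whether $f$ alone is identifiable for occupancies in $[1/2,1)$.

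In summary, under A1–A3, the difference in time scale between variance signals and carriers can replace both linearity of the mixing and independence of the sources.

## A Proof of Theorem 2

We use the standard fact that a finite complex measure on a Euclidean space is determined by its moments if its total variation has an exponential moment.

The distribution of $x$ gives expectations of products of hidden quantities at *distinct* times. The first lemma allows us to fill in coinciding times.

**Lemma 1** *Let $\theta(t)$ be a real stationary signal of finite power, and let $1\le N<L$ be integers. Assume that its spectrum lies in an open set $O$ that, for every $\omega$, contains at most $N$ of the points $\omega_l=\omega+2\pi l/L$, $l=0,\ldots,L-1$.*

*(a) There is a summable complex sequence $k$ with $\sum_jk_j\theta(t+j)=0$ for all $t$, such that $k_0=1$ and every other nonzero term has $j \bmod L\in\{1,\ldots,N\}$.*

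*(b) Let $B$ be a union of $N$ consecutive residue classes modulo $L$, and let $F$ be finite. Every $\theta(t)$ is an $L^2$ limit of finite linear combinations of the $\theta(t')$ with $t'\in B\setminus F$.*

*Proof.* Take a smooth function $\chi$ supported in $O$ and equal to $1$ near the spectrum. Define

$$\hat k(\omega)=\sum_jk_je^{\mathrm ij\omega}=\prod_{l=0}^{L-1}\big(1-e^{\mathrm i\omega}\chi(\omega_l)e^{-\mathrm i\omega_l}\big). \tag{A.1}$$

The factor $l=0$ vanishes near the spectrum, so $k$ annihilates $\theta$. Expanding the product gives $1+\sum_{a=1}^Ne^{\mathrm ia\omega}c_a(\omega)$. Here $c_a$ is, up to sign, the $a$th elementary symmetric function of the numbers $\chi(\omega_l)e^{-\mathrm i\omega_l}$, at most $N$ of which are nonzero. Each $c_a$ is smooth and has period $2\pi/L$. This proves (a).

For (b), let $Z\in L^2$ be such that $c(t)=E\{Z\theta(t)\}$ vanishes on $B\setminus F$. We must show that $c=0$. Choose a small $\epsilon>0$ with $\epsilon/\pi$ irrational, and put

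$$c'(t)=c(t)\prod_{t'\in F}\big(e^{\mathrm i\epsilon t}-e^{\mathrm i\epsilon t'}\big).$$

This multiplication shifts frequencies by at most $|F|\epsilon$. Since $\hat k$ vanishes near the spectrum, we still have $\sum_jk_jc'(t+j)=0$.

Now $c'$ vanishes on $B$. By the form of $k$, it vanishes on the preceding residue class, and by repetition everywhere. Hence $c$ is supported in $F$. Since $k$ annihilates $c$, the trigonometric polynomial $\sum_tc(t)e^{-\mathrm i\omega t}$ vanishes on the nonempty open set where $\hat k\ne0$. Thus $c=0$. ∎

If the occupancy is less than $\beta<1$, the spectrum is covered by finitely many open arcs of total length less than $2\pi\beta$. The lemma then applies with $N=\lfloor\beta L\rfloor$ for all large $L$.

**Lemma 2** *Consider a modulation whose coordinates all satisfy the hypothesis of Lemma 1 with the same $N$ and $L$, and let $B$ be as in that lemma. Let $V$ be a function of $(x(t))_{t\notin B}$ with finite moments of all orders. Assume that*

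$$E\Big\{V\prod_{j=1}^R\phi_{i_j}(x(t_j))\Big\}=0 \tag{A.2}$$

*for all $R\ge0$, all indices $i_j$, and all distinct $t_1,\ldots,t_R\in B$. Then $E\{V\mid\theta\}=0$, where the conditioning is on the whole process.*

*Proof.* Put $Z=E\{V\mid\theta\}$. By conditional independence, (A.2) says that

$$E\Big\{Z\prod_{j=1}^R\theta_{i_j}(t_j)\Big\}=0 \tag{A.3}$$

for distinct times in $B$. We free the times one by one. Suppose that (A.3) holds whenever $t_1,\ldots,t_{a-1}$ are arbitrary and $t_a,\ldots,t_R$ are distinct elements of $B$. The product of $Z$ and all factors except the $a$th is in $L^2$. Lemma 1(b), with $F=\{t_{a+1},\ldots,t_R\}$, therefore extends (A.3) to arbitrary $t_a$.

By induction, $Z$ is orthogonal to all polynomials in the $\theta_i(t)$. For each $T$, the measure $E\{Z\,;(\theta(t))_{|t|\le T}\in\cdot\,\}$ has an exponential moment and zero moments, so it vanishes. Since $Z$ is a function of the process $\theta$, we get $Z=0$. ∎

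Now we prove the theorem. Write $P(\gamma)=\int\gamma\,dP$ and $\Phi=(\phi,\tilde\phi)$. In the first and second model, respectively, define

$$\Theta(t)=P_{\theta(t)}(\Phi)=\big(\theta(t),m(\theta(t))\big),\qquad\tilde\Theta(t)=\tilde P_{\tilde\theta(t)}(\Phi).$$

Both processes have all moments, and the second block of $\tilde\Theta$ is $\tilde\theta$. For distinct times $t_j$ and functions $\gamma_j$ such that $\gamma_j(x(t))$ has all moments,

$$E\prod_jP_{\theta(t_j)}(\gamma_j)=E\prod_j\gamma_j(x(t_j))=E\prod_j\tilde P_{\tilde\theta(t_j)}(\gamma_j). \tag{A.4}$$

*Step 1: corresponding coordinates of $\Theta$ and $\tilde\Theta$ have the same autocorrelation.* By (5), we can choose $L,N,\tilde N$ with $N+\tilde N<L$ such that Lemma 1 applies to all coordinates of $\theta$ with $N$, and to all coordinates of $\tilde\theta$ with $\tilde N$. Let $B$ consist of the classes $\tilde N+1,\ldots,\tilde N+N$.

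Fix $i$, and let $k$ be the filter of Lemma 1(a) for $\tilde\theta_i$. Its support avoids $B$. Put $V=\sum_jk_j\tilde\phi_i(x(j))$, which has all moments. In the second model, $V$ has conditional mean zero and is conditionally independent of the samples in $B$. Thus (A.2) holds.

But (A.2) depends only on the distribution of $x$, so we can apply Lemma 2 in the *first* model. With $\eta(t)=m_i(\theta(t))$, it gives $\sum_jk_j\eta(j)=0$.

By (A.4), $E\{\eta(j)\eta(0)\}=E\{\tilde\theta_i(j)\tilde\theta_i(0)\}$ for $j\neq0$. Since $k_0=1$,

$$E\eta(0)^2=-\sum_{j\ne0}k_jE\{\eta(j)\eta(0)\}=-\sum_{j\ne0}k_jE\{\tilde\theta_i(j)\tilde\theta_i(0)\}=E\tilde\theta_i(0)^2 .$$

This proves the claim for the second block. Exchanging the models proves it for the first.

*Step 2: all moments agree.* For bounded measurable $\gamma$, (A.4) gives

$$E\Big\{P_{\theta(0)}(\gamma)\prod_{j=1}^R\Theta_{i_j}(t_j)\Big\}=E\Big\{\tilde P_{\tilde\theta(0)}(\gamma)\prod_{j=1}^R\tilde\Theta_{i_j}(t_j)\Big\} \tag{A.5}$$

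for distinct nonzero $t_j$. By Step 1, Lemma 1(b) applies to each $\Theta_i$, and the same coefficients approximate $\Theta_i(t)$ and $\tilde\Theta_i(t)$ with the same $L^2$ error. We can thus free the times one by one as in Lemma 2, now with $F=\{0,t_{a+1},\ldots,t_R\}$. Hence (A.5) holds for all times.

*Step 3: conclusion.* With $\gamma=1$, we see that $\Theta$ and $\tilde\Theta$ have the same joint moments. Each coordinate has an exponential moment in one of the models, and therefore in both. So the two processes have the same distribution, which is the first assertion.

For general $\gamma$, take all $t_j=0$. By determination from moments, the product in (A.5) can be replaced by any bounded measurable function $H$ of $\Theta(0)$ and $\tilde\Theta(0)$, respectively. Since these have the same distribution,

$$E\{P_{\theta(0)}(\gamma)H(\Theta(0))\}=E\{\tilde P_{m(\theta(0))}(\gamma)H(\Theta(0))\}.$$

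Thus $P_{\theta(0)}(\gamma)=\tilde P_{m(\theta(0))}(\gamma)$ almost surely. A countable determining family of functions $\gamma$ gives (6). ∎

## B Proof of Theorem 1

We first show that a homeomorphism between two scale families acts componentwise.

**Lemma 3** *Let $y$ satisfy A1, let $\tilde y$ be any random vector in $\mathbb R^n$ with a density, and let $h$ be a homeomorphism of $\mathbb R^n$. Assume that for every $\ell$ in a dense subset of an open ball $U$ there is $\mu(\ell)\in\mathbb R^n$ with*

$$h(e^\ell y)\overset{d}{=}e^{\mu(\ell)}\tilde y. \tag{B.1}$$

*Then, after reordering, each $h_i(s)$ has the form on the right side of (10).*

*Proof. Step 1: $\mu$ is affine on a ball.* Let $\alpha(a)$ be the Hellinger affinity of the distributions of $y$ and $e^ay$, that is, the integral of the square root of the product of their densities. Define $\tilde\alpha$ likewise for $\tilde y$. Affinity is invariant under homeomorphisms, so

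$$\tilde\alpha(\mu(\ell')-\mu(\ell))=\alpha(\ell'-\ell). \tag{B.2}$$

In logarithmic coordinates on each orthant, scaling is translation. Plancherel's theorem therefore gives

$$\alpha(a)=\int\cos(a^T\lambda)\,w(\lambda)\,d\lambda,$$

where the probability density $w$ is the sum, over the orthants, of the squared moduli of the Fourier transforms of the root densities. The same holds for $\tilde\alpha$ with a density $\tilde w$.

By A1, the root densities for $y$ have square-integrable gradients. Thus $C=\int\lambda\lambda^Tw\,d\lambda$ is finite and positive definite, and

$$1-\alpha(a)=\tfrac12a^TCa+o(\|a\|^2). \tag{B.3}$$

Since $\tilde w$ is a density, $1-\tilde\alpha(a)\ge c\min(\|a\|^2,1)$ for some $c>0$. By (B.2), $\mu$ extends to a locally Lipschitz map on $U$, and (B.1) and (B.2) extend by continuity. The map is injective, because $\alpha(a)<1$ for $a\ne0$. By invariance of domain, it is a homeomorphism onto an open set.

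That set has positive measure. By Rademacher's theorem and the area formula, $\mu$ therefore has an invertible derivative $D$ at some point. Fatou's lemma applied to (B.2) at this point gives $\int(\lambda^TDa)^2\tilde w\,d\lambda\le a^TCa$ for all $a$. Hence $\tilde C=\int\lambda\lambda^T\tilde w\,d\lambda$ is finite, and (B.3) holds for $\tilde\alpha$ with the positive definite matrix $\tilde C$.

In the Euclidean norms defined by $C$ and $\tilde C$, (B.2) now gives, at every $\ell\in U$,

$$\frac{\|\mu(\ell')-\mu(\ell)\|_{\tilde C}}{\|\ell'-\ell\|_C}\to1\qquad\text{as }\ell'\to\ell.$$

Thus $\mu$ and $\mu^{-1}$ are both 1-Lipschitz on convex subsets of their domains. On a smaller ball, $\mu$ preserves distances, so there $\mu(\ell)=M\ell+\mu_0$ with $M$ invertible.

*Step 2: $h$ commutes with scalings.* Define

$$T_a(s)=h^{-1}\big(e^{-Ma}h(e^as)\big).$$

By (B.1), there are a ball $U'$ and a ball $W$ around zero such that $T_a$ preserves the distribution of $e^\ell y$ for all $\ell\in U'$ and $a\in W$. It therefore preserves the ratio of any two of these densities almost everywhere, and by continuity everywhere. This means that $T_a(s)$ belongs to

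$$E_s=\{s':\ p(e^{-\ell}s')/p(e^{-\ell}s)\text{ does not depend on }\ell\in U'\}.$$

If $s$ has no zero coordinate, it is an isolated point of $E_s$. Otherwise, there are nonzero $\delta_j\to0$ with $e^{\delta_j}s\in E_s$ and $\delta_j/\|\delta_j\|\to\xi$. Divide $\log p(e^{\delta_j-\ell}s)-\log p(e^{-\ell}s)$ by $\|\delta_j\|$ and pass to the limit. We find that $\xi^T\psi$ is constant on the open set $\{e^{-\ell}s:\ell\in U'\}$, contrary to A1.

Since $a\mapsto T_a(s)$ is continuous on the connected set $W$ and $T_0(s)=s$, it follows that $T_a(s)=s$. By continuity in $s$ and iteration in $a$,

$$h(e^as)=e^{Ma}h(s)\qquad\text{for all }a,s\in\mathbb R^n. \tag{B.4}$$

*Step 3: $h$ is componentwise.* By (B.4), $e^as=s$ if and only if $e^{Ma}h(s)=h(s)$. Choose $s$ whose only zero coordinate is the $i$th. The solutions $a$ form the $i$th axis, and their images $Ma$ form a coordinate subspace. Hence $M$ maps axes to axes, and after reordering the $h_i$ we have $M=\operatorname{diag}(\beta_i)$.

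Now (B.4) shows that $h_i(s)$ is unchanged when the other coordinates are scaled. Scaling them towards zero shows that $h_i$ depends on $s_i$ alone. Finally, $h_i(e^as_i)=e^{\beta_ia}h_i(s_i)$ for real $a$, and $h_i$ is a homeomorphism of $\mathbb R$. This gives (10). ∎

To prove the theorem, note that by A3 each model defines a modulation of $x$ with occupancy below $1/2$. Here $P_{\theta(t)}$ is the conditional distribution of $x(t)$ given $v(t)$, and the function in the definition of a modulation is $\phi\circ f^{-1}$. Put $h=\tilde f^{-1}\circ f$.

By Theorem 2, there is a measurable $\mu$ such that the process $\mu(\log v(t))$ is distributed as $\log\tilde v(t)$, and (B.1) holds for almost every value $\ell$ of $\log v(t)$. By A2, these values are dense in a ball. Lemma 3 shows that, after reordering, $h$ has the form (10).

For one such $\ell$, both $e^\ell y$ and $h(e^\ell y)$ have positive continuous densities on $\mathbb R^n$. The Jacobian $\prod_i|h_i'(s_i)|$ must therefore extend to a positive continuous function. This forces $\beta_i=1$ and $c_i^-=-c_i^+$, which is (4).

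For the same $\ell$, (B.1) says that $\tilde y$ is distributed as $(a_iy_i/b_i)_i$, with $b=e^{\mu(\ell)-\ell}$. Distinct positive multiples of a nonzero random variable have distinct distributions. Hence $e^{\mu(\ell')}=be^{\ell'}$ whenever (B.1) holds at $\ell'$, which gives the assertion on $\tilde v$. ∎

## C Proof of Theorem 3

Suppose that (10) holds. Then $\log|g_i(x(t))|$ is $\beta_i\log v_i(t)$ plus a function of $y_i(t)$. By (7), $\sum_jk_j\log v(2j)=0$. So $(r,\sigma)$ depends only on the carriers at even times, and $J(g)=0$.

Conversely, suppose that $J(g)=0$. Then $(r,\sigma)$ is independent of the odd samples. We apply Lemma 2 to the modulation given by $\phi=\log|f^{-1}|$, with $L=2$, $N=1$, $O=(-\pi/2,\pi/2)$ and $B$ the odd integers. Taking for $V$ any bounded centred function of $(r,\sigma)$ shows that $(r,\sigma)$ is independent of the process $v$.

Put $u(t)=\log|g(x(t))|$, which has an exponential moment. Consider a joint cumulant of order $R\ge2$ of the components of $u(t)$, conditional on $v$, and denote it by $\kappa(t)$. This is an integrable stationary signal. By conditional independence, the corresponding conditional cumulant of $r$ is $\sum_jk_j^R\kappa(2j)$, and we have just shown that it is nonrandom. Therefore

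$$|k_0|^R\,E|\kappa(0)-E\kappa(0)|\le\Big(\sum_{j\ne0}|k_j|^R\Big)\,E|\kappa(0)-E\kappa(0)|.$$

By (7), $\sum_{j\ne0}|k_j|^R\le(\sum_{j\ne0}k_j^2)^{R/2}<|k_0|^R$. Hence $\kappa(0)$ is nonrandom.

Write $E\{u(0)\mid v\}=\mu(\log v(0))$ and $\varepsilon=u(0)-\mu(\log v(0))$. All conditional moments of $\varepsilon$ are nonrandom, and $\varepsilon$ has an exponential moment. So $\varepsilon$ is independent of $v$.

It remains to include the signs. Given $v$, the vector $r-k_0\varepsilon$ is independent of $(\varepsilon,\sigma)$. Thus, for every sign pattern $\tau$ and every $\xi\in\mathbb R^n$,

$$E\{e^{\mathrm ik_0\xi^T\varepsilon}1_{\sigma=\tau}\mid v\}\;E\{e^{\mathrm i\xi^Tr}\}=E\{e^{\mathrm ik_0\xi^T\varepsilon}\}\;E\{e^{\mathrm i\xi^Tr}1_{\sigma=\tau}\}.$$

The first factor is therefore nonrandom for small $\xi$, and by analyticity for all $\xi$. Hence $\tilde y=\sigma e^\varepsilon$ is independent of $v$, and

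$$g(x(0))=e^{\mu(\log v(0))}\tilde y.$$

This is (B.1) with $h=g\circ f$, for almost every value of $\log v(0)$. Since $p$ is positive, the conditional distributions of $g(x(0))$ are absolutely continuous with respect to its marginal distribution, so $\tilde y$ has a density. By A2 and Lemma 3, (10) follows. ∎

## References

[1] K. Ahuja, J. Hartford, and Y. Bengio. Properties from mechanisms: An equivariance perspective on identifiable representation learning. In *Proc. ICLR*, 2022.

[2] C. Balsells-Rodas, T. Matsui, P. A. M. Mediano, Y. Wang, and Y. Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.

[3] L. T. Duarte, R. Suyama, B. Rivet, R. Attux, J. M. T. Romano, and C. Jutten. Blind compensation of nonlinear distortions: Application to source separation of post-nonlinear mixtures. *IEEE Trans. on Signal Processing*, 60(11):5832–5844, 2012.

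[4] P. Feng and Y. Bresler. Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. In *Proc. ICASSP*, 1996.

[5] H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Mathematical Systems Theory*, 1:1–49, 1967.

[6] H. Hälvä and A. Hyvärinen. Hidden Markov nonlinear ICA: Unsupervised learning from nonstationary time series. In *Proc. UAI*, 2020.

[7] H. Hälvä, S. Le Corff, L. Lehéricy, J. So, Y. Zhu, E. Gassiat, and A. Hyvärinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. In *Advances in Neural Information Processing Systems*, 2021.

[8] Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76(1):195–216, 2008.

[9] A. Hyvärinen and J. Hurri. Blind separation of sources that have spatiotemporal variance dependencies. *Signal Processing*, 84(2):247–254, 2004.

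[10] A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. In *Advances in Neural Information Processing Systems*, 2016.

[11] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3):429–439, 1999.

[12] A. Hyvärinen, H. Sasaki, and R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. In *Proc. AISTATS*, 2019.

[13] M. Kawanabe and K.-R. Müller. Estimating functions for blind separation when sources have variance dependencies. *J. of Machine Learning Research*, 6:453–482, 2005.

[14] I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *Proc. AISTATS*, 2020.

[15] I. Khemakhem, R. P. Monti, D. P. Kingma, and A. Hyvärinen. ICE-BeeM: Identifiable conditional energy-based deep models based on nonlinear ICA. In *Advances in Neural Information Processing Systems*, 2020.

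[16] B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Identifiability of deep generative models without auxiliary information. In *Advances in Neural Information Processing Systems*, 2022.

[17] Z. Li et al. On the identification of temporal causal representation with instantaneous dependence. In *Proc. ICLR*, 2025.

[18] G. Mesters and P. Zwiernik. Non-independent component analysis. *Annals of Statistics*, 52(6):2506–2528, 2024.

[19] M. Mishali and Y. C. Eldar. Blind multiband signal reconstruction: Compressed sensing for analog signals. *IEEE Trans. on Signal Processing*, 57(3):993–1009, 2009.

[20] A. V. Oppenheim, R. W. Schafer, and T. G. Stockham. Nonlinear filtering of multiplied and convolved signals. *Proceedings of the IEEE*, 56(8):1264–1291, 1968.

[21] Á. Ribot, A. Seigal, and P. Zwiernik. Beyond independent component analysis: Identifiability and algorithms. arXiv:2510.07525, 2025.

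[22] A. Singer and R. R. Coifman. Non-linear independent component analysis with diffusion maps. *Applied and Computational Harmonic Analysis*, 25(2):226–239, 2008.

[23] D. Xu, L. Parkkonen, S. Magliacane, and A. Hyvärinen. Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330, 2026.

[24] T. Yamada, H. Morioka, and Y. Kawahara. Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452, 2026.
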